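# The optimal mistake bound of additive algorithms for disjunctions: paying for the dimension and for the target

Claude

*Autonomous unpublished manuscript*

**Abstract**

An on-line algorithm is additive if its weight vector differs from a fixed initial vector only by a linear combination of past instances. Kivinen, Warmuth and Auer showed that every such algorithm can be forced to make $(N+k-1)/2$ mistakes on monotone disjunctions of at most $k$ out of $N$ variables, and $N$ mistakes if the initial vector is zero. They asked whether these bounds can be attained. We show that, whatever the initial vector, one relevant variable suffices to force $N-O(N^{4/5})$ mistakes. For all large $N$ and all $85\le k\le N$, we force $N+\Omega(k\log(2N/k))$ mistakes. This matches the bound obtained by projecting the weight vector of Winnow onto the span of the instances. Hence, in this range, the optimal mistake bound of additive algorithms is $N+\Theta(k\log(2N/k))$.

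*Keywords:* Linear threshold functions; Additive algorithms; Relevant variables; Hadamard matrices; Mistake bounds

## 1. Introduction

We consider on-line prediction with linear classifiers. In each trial the learner commits to a weight vector and a threshold, receives an instance from $\{0,1\}^N$, and is then told the correct classification. The classifications come from a monotone disjunction of at most $k$ of the variables, which are called *relevant*. Littlestone's algorithm Winnow [6], suitably tuned, makes $O(k\log(2N/k))$ mistakes on this problem, and no algorithm does better by more than a constant factor.

The Perceptron algorithm changes its weight vector only by adding multiples of instances it has seen. Kivinen, Warmuth and Auer [5] called algorithms with this property *additive* and showed that they cannot compete with Winnow. When $N-k+1$ is a power of two, their adversary forces $(N+k-1)/2$ mistakes from any additive algorithm, and $N$ mistakes from one that starts at zero. They also showed that any algorithm with linear hypotheses can be made additive, at the price of at most $N$ extra mistakes, by projecting its weight vector onto the span of the past instances. They left open whether some additive algorithm matches their lower bounds.

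Later work has carried this separation to other settings. Warmuth and Vishwanathan [12] proved lower bounds for the square loss that survive any embedding of the instances, and Dereziński and Warmuth [2] extended them to other losses. Warmuth, Kotłowski and Amid [10] treated neural networks, including shallow linear ones with an arbitrary initialization. There are also statistical lower bounds for rotation invariant algorithms [3,7,11], and exponential lower bounds for the Perceptron algorithm with Boolean kernels [4]. These results concern either the loss after a given number of examples or one particular update rule. For the mistake bound of the whole class of additive algorithms on disjunctions, we know of no improvement on [5].

The bounds of [5] leave two gaps. First, a well chosen initial vector might halve the number of mistakes. We show that it cannot: every additive algorithm can be forced to make

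$$N-O\big((N-k+1)^{4/5}\big)$$

mistakes, for all $1\le k\le N$ (Theorem 6). For $k=o(N)$ the optimal mistake bound is therefore $(1+o(1))N$.

Second, the upper bound for projected Winnow has two parts: $N$ mistakes for enlarging the span, and $O(k\log(2N/k))$ for identifying the target. A disjunction is described by $N$ bits, so one might expect a better algorithm to use the same $N$ mistakes for both purposes. Our main result is that both costs must be paid. For large $N$ and $85\le k\le N$, the optimal mistake bound of additive algorithms is

$$N+\Theta\big(k\log(2N/k)\big)$$

(Theorem 13). In particular, neither lower bound of [5] can be attained in this range, not even by an algorithm with unlimited computation.

Section 2 describes the model and the known results we use. Section 3 treats one relevant variable. In Section 4 we force $N-O(1)$ mistakes with a constant number of relevant variables, and in Section 5 we go beyond $N$. Section 6 discusses the limits of the results.

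## 2. The prediction model and basic tools

### 2.1. The basic setting

We use the model of [5]. At trial $t$ a deterministic learner chooses a hypothesis $(w_t,\theta_t)\in\mathbb R^N\times\mathbb R$. The adversary, who sees the hypothesis, presents an instance $x_t\in\{0,1\}^N$ and an outcome $y_t\in\{0,1\}$. The learner's prediction is 1 if $w_t\cdot x_t\ge\theta_t$, and 0 otherwise. A *mistake* occurs if the prediction differs from $y_t$. At the end, all outcomes must agree with one monotone disjunction of at most $k$ literals, the *target*. An instance is *positive* or *negative* according to the value of the target on it.

We identify variables with their indices. We write $e_i$ for the $i$th unit vector and $\mathbf 1_S$ for the indicator vector of a set $S$. A vector defined on some of the variables is extended by zeros. A vector is *balanced* if its entries sum to zero, and *ternary* if they lie in $\{-1,0,1\}$. A ternary vector is written $d=d^+-d^-$, where $d^+$ and $d^-$ are binary with disjoint supports, and we put $|d|=d^++d^-$. Logarithms are to base 2.

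### 2.2. Additive algorithms

**Definition 1.** An algorithm is *additive* [5] if $w_t-w_1$ always lies in the span of $x_1,\dots,x_{t-1}$. The initial vector $w_1$ and the thresholds are unrestricted. We denote by $M(N,k)$ the smallest worst-case number of mistakes of an additive algorithm on monotone disjunctions of at most $k$ out of $N$ variables.

The only property of additive algorithms that we need is

$$v\cdot x_s=0\ \text{ for all } s<t\quad\Longrightarrow\quad w_t\cdot v=w_1\cdot v. \tag{1}$$

As in [5], mistakes are produced from pairs of instances. Call a positive instance $z'$ and a negative instance $z''$ a *misordered pair* at trial $t$ if $w_t\cdot z'\le w_t\cdot z''$. Whatever the threshold, one of the two is misclassified, and the adversary can present that one.

Clearly $M$ is nondecreasing in both arguments, and $M(1,1)\ge1$. Strategies on disjoint sets of variables can be combined.

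**Lemma 2.** $M(N_1+N_2,k_1+k_2)\ge M(N_1,k_1)+M(N_2,k_2)$.

**Proof.** On instances supported in the first $N_1$ variables, an additive algorithm acts as an additive algorithm in dimension $N_1$. The adversary first forces $M(N_1,k_1)$ mistakes with such instances. After this fixed history, the algorithm acts additively on instances supported in the other $N_2$ variables, so $M(N_2,k_2)$ further mistakes can be forced. The disjunction of the two targets agrees with all outcomes. □

Our lower bounds should be compared with the following known result.

**Proposition 3** ([5, Section 4] and [6]). *For $1\le k\le N$ we have $M(N,k)\le N+O(k\log(2N/k))$.*

Indeed, projecting the weight vector of Winnow onto the span of the past instances can change a prediction only on an instance outside that span. Such an instance occurs at most $N$ times.

### 2.3. Hadamard matrices

A *Hadamard matrix* is a square $\pm1$ matrix with pairwise orthogonal rows. We write $H_n$ for one of order $n$ whose first row and first column consist of ones. All its other rows are balanced. A Kronecker product of Hadamard matrices is a Hadamard matrix, and every power of two is an order. Paley's constructions [8] give the order $2(p+1)$ for every odd prime $p$.

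**Proposition 4.** *(i) For every sufficiently large $x$, the interval $[x-x^{2/3},x]$ contains the order of a Hadamard matrix.*

*(ii) Every sufficiently large multiple of 4 is a sum of three such orders.*

**Proof.** For large $y$ the interval $[y-y^{0.525},y]$ contains a prime [1]. Taking $y=x/2-1$ gives (i). Every large odd number is a sum of three odd primes [9]. For a large multiple $n$ of 4, applying this to $n/2-3$ gives (ii). □

## 3. Lower bounds with one relevant variable

The adversary of [5] uses pairs of instances whose differences are the rows of a Hadamard matrix. It obtains a mistake from each pair that $w_1$ misorders, and it can guarantee this for half of the pairs. We adapt the orthogonal system to $w_1$ so that all pairs are misordered.

The idea is to sort the variables by initial weight. A ternary vector that is balanced on short runs of consecutive variables has a small dot product with $w_1$. A few variables from the two ends of the order can then determine the sign of the dot product. The next lemma brings in these variables without destroying orthogonality. The *range* of a set of variables is the difference between its largest and smallest initial weight.

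**Lemma 5.** *Let $L\ge4$ be a power of two, $m=(L-1)^2$, $N\ge L^5$ and $w_1\in\mathbb R^N$. There are a set $U$ of at most $L^4$ variables, a variable $r\in U$, and ternary vectors $c_1,\dots,c_m$ and binary vectors $p_1,\dots,p_m$ supported in $U$, such that for all $j,j'$:*

*(i) $c_j\cdot e_r=1$, and $c_j$ and $p_j$ have disjoint supports;*

*(ii) $c_j\cdot c_{j'}=L^2\delta_{jj'}$ and $c_j\cdot(|c_{j'}|/2+p_{j'})=0$;*

*(iii) $w_1\cdot c_j\le-L\rho/2$, where $\rho$ is the range of the variables outside $U$.*

**Proof.** Sort the variables by increasing initial weight. Call the first $m(L-1)+1$ of them *low* and the last $mL$ *high*. At least $L^5-2L^3\ge L^5/2$ variables lie in between. Let $\rho_0$ be their range. They contain $L$ disjoint runs of $L^4/2$ consecutive variables, and one of these runs has range at most $\rho_0/L$. Let $U$ consist of this run and the low and high variables. Then $|U|\le L^4/2+2L^3\le L^4$ and $\rho\le\rho_0$.

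Let $r$ be a low variable. Give each $j$ its own $L-1$ further low variables and its own $L$ high variables. Since $m$ is odd, the rule

$$j\to j'\quad\text{if}\quad j'-j\in\{1,\dots,(m-1)/2\}\pmod m$$

defines a tournament in which all indegrees and outdegrees equal $(m-1)/2$. Assign to each of its $\binom m2\le L^4/2$ arcs a different variable of the chosen run.

Let $c_j$ be $+1$ on $r$, on the low variables of $j$, and on the arcs leaving $j$. Let it be $-1$ on the high variables of $j$ and on the arcs entering $j$, and zero elsewhere. Let $p_{j'}$ be the indicator of a set consisting of one high variable of each $j$ with $j\to j'$. Then (i) holds.

The vector $c_j$ is balanced and has $2L+m-1=L^2$ nonzero entries. This gives (ii) for $j=j'$. For $j\ne j'$, the supports of $c_j$ and $c_{j'}$ meet in $r$ and in one arc, so $c_j\cdot c_{j'}=1-1=0$. If $j\to j'$, then $c_j\cdot|c_{j'}|/2=1$ and $c_j\cdot p_{j'}=-1$. Otherwise both quantities are zero.

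Finally, the $L$ low and $L$ high variables in the support of $c_j$ contribute at most $-L\rho_0$ to $w_1\cdot c_j$. The arcs contribute at most $\frac{m-1}2\cdot\frac{\rho_0}L\le L\rho_0/2$. This proves (iii). □

**Theorem 6.** *There is a constant $C$ such that for all $1\le k\le N$,*

$$M(N,k)\ge N-C(N-k+1)^{4/5}.$$

**Proof.** Lemma 2 gives $M(N,k)\ge M(N-k+1,1)+k-1$. It therefore suffices to treat $k=1$, and we may assume that $N$ is large.

Let $L$ be the power of two with $L^5\le N<32L^5$, and apply Lemma 5 to the initial vector of the algorithm. By Proposition 4(i) there is a Hadamard order $a$ with

$$N-O(L^4)\le aL^2\le N-L^4.$$

Let $\tilde h_1,\dots,\tilde h_a$ be the rows of $H_a$ with the first entry deleted, so that $\tilde h_i\cdot\tilde h_{i'}=a\delta_{ii'}-1$. The matrix $H_L\otimes H_L$ has $L(L-1)\ge m$ rows whose second factor is balanced. Let $q_1,\dots,q_m$ be distinct rows of this kind. Place the vectors $\tilde h_i\otimes q_j$ on a fixed set of $(a-1)L^2$ variables outside $U$, listed by increasing initial weight, and define the ternary vectors

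$$d_{ij}=c_j+\tilde h_i\otimes q_j .$$

They are pairwise orthogonal, because

$$d_{ij}\cdot d_{i'j'}=L^2\delta_{jj'}+(a\delta_{ii'}-1)L^2\delta_{jj'}=aL^2\delta_{ii'}\delta_{jj'}.$$

Cut the sorted list into runs of length $L$. The vector $\tilde h_i\otimes q_j$ is balanced on each run, and the ranges of the runs sum to at most $\rho$. Hence $w_1\cdot(\tilde h_i\otimes q_j)\le L\rho/2$, and Lemma 5(iii) gives $w_1\cdot d_{ij}\le0$.

Let $r$ be the only relevant variable, and consider the instances

$$z^\pm_{ij}=d_{ij}^\pm+p_j=\big(|d_{ij}|/2+p_j\big)\pm d_{ij}/2 .$$

By Lemma 5(i) they are binary, $z^+_{ij}$ is positive, and $z^-_{ij}$ is negative. By Lemma 5(ii) and the balance of $q_j$, each $d_{ij}$ is orthogonal to every vector $|d_{i'j'}|/2+p_{j'}$. Thus $d_{ij}\cdot z^\pm_{i'j'}=0$ whenever $(i,j)\ne(i',j')$.

The adversary spends one trial on each pair $(z_{ij}^+,z_{ij}^-)$. At that trial, (1) gives $w_t\cdot d_{ij}=w_1\cdot d_{ij}\le0$, so the pair is misordered. The number of mistakes is

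$$am=aL^2(1-1/L)^2=N-O(N^{4/5}).\qquad\square$$

## 4. One mistake for every Hadamard row

The error term in Theorem 6 would hide a gain of order $\log N$. We now remove it by using more relevant variables. The adversary no longer fixes in advance which pair will be misordered. Instead it keeps a vector $v$ with $w_t\cdot v\le0$ that is a nonnegative combination of the differences of several pairs. As in the easy direction of Farkas' lemma, one of these pairs must be misordered. We also flip the signs of Hadamard rows. Random sign flips were used in [10], whereas ours depend on $w_1$.

**Lemma 7.** *Let $h_1,\dots,h_T$ be pairwise orthogonal balanced $\pm1$ vectors on a set $Z$ of $n$ variables, and let $U$ be a set of 44 other variables. Against any additive algorithm, the adversary can declare 19 variables of $U$ relevant and the rest of $U\cup Z$ irrelevant, and force a mistake in each of the first $T$ trials. The instances are supported in $U\cup Z$, and their restrictions to $Z$ lie in the span of $\mathbf 1_Z,h_1,\dots,h_T$.*

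**Proof.** Split $U$ into 22 pairs. For each pair take the difference of its two unit vectors, signed so that its dot product with $w_1$ is at most zero. Call these vectors $a_1,\dots,a_{19},b_1,b_2,b_3$. The relevant variables are those at which some $a_i$ equals $+1$. By changing signs and reordering the $h_s$, we may assume that the numbers $\gamma_s=-w_1\cdot h_s$ satisfy $0\le\gamma_1\le\dots\le\gamma_T$.

The strategy has stages $q=1,\dots,T$. In stage $q$ the following ternary vectors are *available*, for all $i$ and $j$:

$$\text{(I)}\ \ a_i-b_j,\qquad \text{(II)}\ \ a_i-b_1-b_2-b_3-h_s\ \ (s<q),\qquad \text{(III)}\ \ a_i+b_j+h_q .$$

For each available $d$, the instance $d^+$ is positive and $d^-$ is negative. At each trial the adversary picks an available $d$ with $w_t\cdot d\le0$ and presents a misclassified member of the pair $(d^+,d^-)$. The stage ends as soon as a vector of type (III) has been used.

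We must show that such a $d$ exists. Put $\tau=(q-1)/n\le1$ and

$$v=\sum_{i=1}^{19}a_i+\sum_{j=1}^3b_j-\frac4n\sum_{s<q}h_s+(11+4\tau)h_q .$$

Then $v\cdot a_i=v\cdot b_j=2$, and $v\cdot h_s=-4$ for $s<q$. A vector $d$ used at an earlier trial involves no $h_s$ with $s\ge q$. According to its type, $v\cdot d$ is therefore $2-2$, $2-6+4$ or $2+2-4$, which is zero in each case. Also $v\cdot|d|=0$, because $v$ is balanced on $Z$ and on each of the 22 pairs. So $v$ is orthogonal to all past instances, and by (1),

$$w_t\cdot v=w_1\cdot v\le\frac4n\sum_{s<q}\gamma_s-(11+4\tau)\gamma_q\le0 .$$

Let $\bar a$ and $\bar b$ be the averages of the $a_i$ and of the $b_j$. Comparing coefficients shows that

$$v=(8-8\tau)(\bar a-\bar b)+\frac4n\sum_{s<q}(\bar a-3\bar b-h_s)+(11+4\tau)(\bar a+\bar b+h_q).$$

Thus $v$ is a combination of available vectors with nonnegative coefficients, not all zero. Some available $d$ therefore has $w_t\cdot d\le0$.

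Every trial is a mistake, and every stage lasts at least one trial. Hence the strategy can be followed for $T$ trials. □

**Theorem 8.** *For all sufficiently large $N$ we have $M(N,57)\ge N-138$.*

**Proof.** Applied to the balanced rows of $H_n$, Lemma 7 gives $M(n+44,19)\ge n-1$. The largest multiple of 4 not exceeding $N-132$ is at least $N-135$. Write it as a sum of three Hadamard orders by Proposition 4(ii), and apply Lemma 2. □

## 5. More mistakes than variables

Once the instances span the whole space, additivity is no longer a restriction. To force more than $N$ mistakes, our adversary collects nearly $N$ of them while revealing nothing about a set of $m$ *undecided* variables. It does so by switching these variables on only together with a fixed relevant variable $r$. Afterwards it hides further relevant variables among them.

The difficulty is to collect a mistake for the dimension of each undecided variable. As in Section 4, the adversary keeps a vector $v$ orthogonal to the past instances. Since the undecided variables occur only in positive instances, the entries of $v$ on them must stay nonnegative. The adversary therefore first copies such an entry into many other directions. When a later instance finally fixes the entry, these copies act together and leave the learner almost no influence on its value.

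### 5.1. Certificates and patterns

Fix an additive algorithm and an integer $\ell\ge10$. Put

$$m=2^\ell,\qquad P=m^3,\qquad L=m^7,\qquad I=3\ell+3,$$

so that $2^I=8P$. We use disjoint sets of variables $Y$ and $Z$ with $|Y|=m+4$ and $|Z|=PL$.

Let $o_1,o_2,o_3$ be three variables of $Y$ whose initial weights are largest in absolute value. They are irrelevant, as are all variables of $Z$. One further variable $r\in Y$ is relevant. The remaining variables of $Y$, numbered $1,\dots,m$, are undecided. Put

$$u=e_r\pm e_{o_1}\pm e_{o_2}\pm e_{o_3},$$

where each of the last three terms is signed so that its dot product with $w_1$ is at most zero.

Divide $Z$ into $P$ *cells* of $L$ variables, and fix a balanced row $\chi$ of $H_L$. Each cell has a *cell vector* $f$, equal to $\chi/2$ or $-\chi/2$ on the cell and zero elsewhere, with the sign chosen so that $w_1\cdot f\le0$. Note that $f\cdot f=L/4$. A *signed sum* is a combination of cell vectors with coefficients in $\{-1,0,1\}$.

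Set aside two disjoint lists of cell vectors, $g_0,\dots,g_I$ and $g'_0,\dots,g'_I$, which we call *rulers*. Choose them so that $g_I$ maximizes $|w_1\cdot f|$ among all cell vectors. The other $Q=P-2(I+1)$ cell vectors are called *pads*.

**Definition 9.** A *certificate* is a vector

$$v=u+\sum_{j=1}^m\mu_je_j+\frac4L\sum_f\phi_ff,$$

where $f$ ranges over the cell vectors, such that

- $0\le\mu_j\le1$ for all $j$, and $\sum_j\mu_j\le2$;
- $\phi_{g_i}=\phi_{g_i'}=2^i$ for $0\le i\le I$;
- $|\phi_f|\le7$ for every pad $f$.

We call $\phi_f=v\cdot f$ the *value* of $f$, and we write $v_Y=u+\sum_j\mu_je_j$.

Every certificate satisfies

$$w_1\cdot v\le0. \tag{2}$$

To see this, note that the coefficients of $e_r,e_1,\dots,e_m$ sum to at most 3. The choice of $o_1,o_2,o_3$ then gives $w_1\cdot v_Y\le0$. In $\sum_f\phi_f\,w_1\cdot f$, the pads contribute at most $7P|w_1\cdot g_I|$, the vector $g_I$ contributes $-8P|w_1\cdot g_I|$, and the other ruler vectors contribute at most zero.

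We would like to use signed sums inside instances. A *pattern* is a vector $\xi=y+D$, where $y$ is binary and supported in $Y$, and $D$ is a signed sum. A *realization* of $\xi$ is a binary vector that

- equals $y$ outside $Z$;
- equals $D+\frac12$ on each cell that occurs in $D$;
- is all zeros or all ones on each other cell.

A realization has the same dot product as $\xi$ with every cell vector and with every certificate. The average of all realizations is $\xi+\mathbf 1_Z/2$.

Call a pattern *positive* if $y\cdot e_r=1$, and *negative* if $y=u^-$. Its realizations are then positive or negative instances, whichever undecided variables turn out to be relevant. Suppose that $\xi$ is positive, $\eta$ is negative, and $w_t\cdot\xi\le w_t\cdot\eta$. Choose a realization of $\xi$ whose dot product with $w_t$ is at most average, and a realization of $\eta$ whose dot product is at least average. These form a misordered pair. So the adversary may argue with patterns in place of instances.

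The next lemma supplies the signed sum from which the misordered patterns are built. It uses few cells and has a small dot product with the certificate.

**Lemma 10.** *Let $v^0$ and $v^1$ be certificates that give the value zero to all pads outside a set $\mathcal F$ of pads. Suppose that $w\cdot v^0\le0$ and $w\cdot v^1\le0$. Then there is a signed sum $D$, made of vectors from a single ruler and at most one pad, which lies in $\mathcal F$, such that*

$$|v^0\cdot D|\le1\qquad\text{and}\qquad w\cdot(v^b_Y+D)\le0\quad\text{for } b=0,1 .$$

**Proof.** Let $\mathcal D$ be the set of all signed sums of the stated form with $|v^0\cdot D|\le1$, and let $\lambda=\max_{D\in\mathcal D}|w\cdot D|$. Since $\mathcal D=-\mathcal D$, some $D\in\mathcal D$ has $w\cdot D=-\lambda$. It remains to show that $w\cdot v_Y^b\le\lambda$.

The sum $g_i-g_{i-1}-\dots-g_0$ has dot product 1 with $v^0$, so it belongs to $\mathcal D$. By induction, $|w\cdot g_i|\le2^i\lambda$. The same holds for $g'_i$.

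For $f\in\mathcal F$, round $v^0\cdot f$ to an integer in $[-7,7]$. There is a signed sum of $g_0,g_1,g_2$ whose dot product with $v^0$ is this integer. Subtracting it from $f$ gives an element of $\mathcal D$. Hence $|w\cdot f|\le\lambda+7\lambda=8\lambda$.

It follows that

$$|w\cdot(v^b-v^b_Y)|\le\frac4L\Big(2\sum_{i=0}^I4^i+56P\Big)\lambda\le\frac{908P^2}{L}\,\lambda=\frac{908}{m}\,\lambda\le\lambda .$$

Together with $w\cdot v^b\le0$, this gives $w\cdot v_Y^b\le\lambda$. □

### 5.2. Mistakes that reveal nothing

**Lemma 11.** *Suppose that all instances presented so far vanish on $Y$ and are orthogonal to all cell vectors. Then the adversary can force $Q+m$ further mistakes using only realizations of positive and negative patterns.*

**Proof.** Divide the pads into $m$ groups, each of size at least $m^2/2$. The strategy has rounds $j=1,\dots,m$. Round $j$ *uses* the pads of group $j$ one at a time and then ends with one more trial.

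During round $j$ the adversary keeps a family of certificates $v(\mu)$, $0\le\mu\le1$, with the following properties.

(a) Every $v(\mu)$ is orthogonal to all past instances.

(b) In $v(\mu)$ we have $\mu_j=\mu$. For $i<j$ the entry $\mu_i$ is a constant in $[0,1/m]$, and for $i>j$ it is zero.

(c) Unused pads have value zero. Pads used in earlier rounds have constant values. Each pad used in round $j$ has value $\kappa+\mu$ or $\kappa-\mu$, for a constant $\kappa\in[-6,6]$ depending on the pad.

(d) All past instances are orthogonal to the unused pads and to $e_i$ for $i>j$.

At the start of round 1, (b) and (c) define the family, and (a) and (d) hold by assumption.

*A misordered pair of patterns.* Consider a trial in round $j$, with current weight vector $w$. By (a), (1) and (2), we have $w\cdot v(\mu)\le0$ for all $\mu$. Apply Lemma 10 to $v(0)$ and $v(1)$, with $\mathcal F$ the set of used pads, and obtain $D$. Choose a ruler that does not occur in $D$ and call it the *spare* ruler.

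The vector $u^-$ has at most three ones, and the first two vectors of the spare ruler have values 1 and 2. Let $B$ be the sum of a subset of these two vectors whose values add up to the number of ones in $u^-$. Then the negative pattern $\eta=u^-+B$ satisfies

$$v\cdot\eta=0\qquad\text{and}\qquad v\cdot(u^++B)=v\cdot u=4\qquad\text{for every certificate } v. \tag{3}$$

Put $b=0$ if $D$ contains a pad of group $j$, and $b=1$ otherwise. Let $S=\{i:1\le i<j,\ w\cdot e_i<0\}$, and define the positive pattern

$$\xi=u^++\mathbf 1_S+be_j+B+D .$$

Since $w\cdot\mathbf 1_S\le\sum_{i<j}\mu_i\,w\cdot e_i$, Lemma 10 gives

$$w\cdot(\xi-\eta)\le w\cdot\big(v(b)_Y+D\big)\le0 . \tag{4}$$

By the choice of $b$, exactly one term of $v(\mu)\cdot\xi$ depends on $\mu$, namely that of $e_j$ or that of a pad of group $j$. Using (3), we get

$$v(\mu)\cdot\xi=\alpha+\varepsilon\mu,\qquad \varepsilon\in\{-1,1\},\qquad \alpha=4+\sum_{i\in S}\mu_i+v(0)\cdot D\in[3,6]. \tag{5}$$

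If some realization of $\eta$ is misclassified, the adversary presents it. We call such a trial *idle*. By (3) it preserves (a), and it clearly preserves (b)–(d).

Otherwise, every positive pattern $\xi'$ with $w\cdot\xi'\le w\cdot\xi$ has a misclassified realization, by (4). There are two cases.

*Case 1: group $j$ has an unused pad $f$.* Choose $\sigma\in\{-1,1\}$ with $\sigma\,w\cdot f\le0$. Since $f$ does not occur in $\xi$, the vector $\xi+\sigma f$ is a positive pattern. The adversary presents a misclassified realization of it, marks $f$ as used, and changes the value of $f$ in $v(\mu)$ from zero to $-\sigma(\alpha+\varepsilon\mu)$.

This value lies in $[-7,7]$ and has the form required in (c). By (5), the new certificates are orthogonal to the new instance. By (d), they remain orthogonal to the earlier ones. So (a)–(d) are preserved.

*Case 2: all pads of group $j$ are used.* Let $K\ge m^2/2-1$ be the number of pads in group $j$ that do not occur in $D$. By (c), they have a signed sum $F$ with

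$$v(\mu)\cdot F=K\mu+A,\qquad |A|\le6P.$$

The vectors with indices $2,\dots,I$ in the spare ruler have values $4,8,\dots,8P$. Their signed sums therefore yield every multiple of 4 in $[-8P,8P]$. Adding a suitable one to $F$, we obtain a signed sum $G$ with

$$v(\mu)\cdot G=K\mu-\beta,\qquad 6\le\beta\le10 .$$

No cell of $G$ occurs in $\xi$. Choose $\sigma\in\{-1,1\}$ with $\sigma\,w\cdot G\le0$. The adversary presents a misclassified realization of the positive pattern $\xi+\sigma G$. Its dot product with $v(\mu)$ is $\alpha+\varepsilon\mu+\sigma(K\mu-\beta)$, which vanishes at

$$\mu^*=\frac{\beta-\sigma\alpha}{K+\sigma\varepsilon}.$$

For either sign $\sigma$,

$$0\le\mu^*\le\frac{16}{m^2/2-2}\le\frac1m .$$

Thus $v(\mu^*)$ is a certificate orthogonal to all instances presented, and round $j$ ends. If $j<m$, the next round starts with the family $v(\mu^*)+\mu e_{j+1}$. Its entries on the undecided variables sum to at most 2, so it consists of certificates. It satisfies (a) because variable $j+1$ has never been switched on, and (b)–(d) are immediate.

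Every trial is a mistake. Completing all rounds takes $Q$ trials of Case 1 and $m$ trials of Case 2, in addition to any idle trials. Hence the strategy can be followed for $Q+m$ trials. □

### 5.3. The optimal mistake bound

The rulers occupy about $6\ell$ dimensions for which we have counted no mistakes. Eight relevant variables hidden among the undecided ones more than make up for this.

**Lemma 12.** *Let $\ell\ge10$, $m=2^\ell$ and $n=m^{10}+m+48$. Then $M(n,28)\ge n+2\ell-81$.*

**Proof.** Divide the variables into $Y$ and $Z$ as above and a set $U$ of size 44. The adversary plays three phases.

First, place the rows of $H_P\otimes H_L$ on $Z$, with the second factor running within the cells. Omit the row of ones and the $P$ rows whose second factor is $\chi$. Applied to the remaining rows, Lemma 7 yields $PL-P-1$ mistakes with 19 relevant variables in $U$. On each cell, these rows and $\mathbf 1_Z$ are multiples of rows of $H_L$ other than $\chi$. The instances of this phase are therefore orthogonal to all cell vectors, and they vanish on $Y$.

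Second, Lemma 11 yields $Q+m=P-6\ell-8+m$ mistakes. The instances of this phase vanish on $U$. The positive ones contain $r$, and the negative ones contain neither $r$ nor an undecided variable.

The outcomes so far are consistent with any choice of relevant variables among the undecided ones. In the third phase the adversary divides these into eight sets of $2^{\ell-3}$ candidates and uses the standard halving argument (cf. [6]) on each set. It presents the indicator of half of the remaining candidates and contradicts the prediction. It keeps that half if the outcome is 1, and the other half otherwise. After $\ell-3$ mistakes one candidate remains, and it is declared relevant.

The target has $19+1+8=28$ literals. The total number of mistakes is

$$(m^{10}-P-1)+(P-6\ell-8+m)+8(\ell-3)=n+2\ell-81.\qquad\square$$

**Theorem 13.** *There are positive constants $n_0$, $c$ and $C'$ such that for all $N\ge n_0$ and $85\le k\le N$,*

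$$N+c\,k\log\frac{2N}k\ \le\ M(N,k)\ \le\ N+C'k\log\frac{2N}k .$$

**Proof.** The upper bound is Proposition 3.

For the lower bound, first let $k=85$ and let $N$ be large. Put $\ell=\lfloor(\log N)/10\rfloor-1$. The number $n$ in Lemma 12 is then at most $N/2$. By Lemma 2, Lemma 12 and Theorem 8,

$$M(N,85)\ge M(n,28)+M(N-n,57)\ge N+2\ell-219\ge N+\tfrac15\log N-223 .$$

So there is an integer $n_0\ge85$ such that

$$M(N,85)\ge N+\tfrac16\log N\qquad\text{for all }N\ge n_0. \tag{6}$$

Now let $N\ge n_0$ and $85\le k\le N$. Put $q=\min\{\lfloor k/85\rfloor,\lfloor N/n_0\rfloor\}$, so that $q\ge k/(2n_0)$. Divide all $N$ variables into $q$ sets, each of size at least

$$\lfloor N/q\rfloor\ge\max\{n_0,\,2N/k\}.$$

Applying (6) to each set and using Lemma 2, we obtain

$$M(N,k)\ge N+\frac q6\log\frac{2N}k\ge N+\frac{k}{12n_0}\log\frac{2N}k.\qquad\square$$

The projected version of Winnow starts at zero. Theorem 13 therefore also holds if $M(N,k)$ is defined using only algorithms with a zero initial vector.

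## 6. Discussion and open problems

Without the restriction to additive algorithms, the optimal mistake bound is $\Theta(k\log(2N/k))$ [6]. Theorem 13 shows that an additive algorithm pays this amount, up to a constant factor, on top of $N$. Thus the projection method of [5] is optimal in its first term and in the order of its second. For the class of all monotone disjunctions, the elimination algorithm makes at most $N$ mistakes, while for large $N$ every additive algorithm can be forced to make $(1+c)N$.

The construction of Section 3 fixes its target and its pairs using only $w_1$, so it also applies to batch learning. Take the uniform distribution on the members of its $T=N-O(N^{4/5})$ pairs. If $w-w_1$ lies in the span of $t$ of these instances, then $w$ misorders at least $T-t$ pairs. For every threshold, its error is therefore at least $\frac12(1-t/T)$.

The results are asymptotic, and we have not optimized the constants. The value of $n_0$ given by the proof is very large, and for small $N$ the bounds of [5] may be better than ours. The proofs also rely on the given coordinates, so unlike the bounds of [2,12] they do not cover arbitrary embeddings of the instances.

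Three questions remain open. For $k<85$ we know only that $M(N,k)-N$ lies between $-O(N^{4/5})$ and $O(\log N)$, and we do not know the least $k$ for which this difference tends to infinity. We do not know the asymptotic value of $M(N,N)/N$, which lies between $1+c$ and 2. Finally, the adversary of Section 5 inspects each hypothesis before choosing the instance, and we do not know whether the two costs still add for a randomized learner whose current hypothesis is hidden.
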